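# Worst-case Universality of Gradient Descent for On-line Prediction in Inner Product Spaces Built without Labels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cesa-Bianchi, Long and Warmuth bounded the worst-case quadratic loss of gradient descent for function classes that embed in an inner product space. We determine how far this method reaches when the space may be built on-line from the unlabeled instances. First, gradient descent is then nearly optimal, for every class, among all predictors that are linear in the past labels. If the best such predictor loses $D$ on $m$ noise-free trials, then under noise of total squared size $E$ every such predictor loses at least $(\sqrt E+\sqrt D)^2$, while gradient descent loses at most $(\sqrt E+O(\sqrt D\log^{3/2}m))^2$. For predictors with bounded coefficients the simulation takes expected polynomial time and costs a factor $\log m$, which is optimal. Second, gradient descent then learns every bounded class that any on-line algorithm can learn. This is false for fixed embeddings. For learnable Boolean classes its noise-free loss is the squared hereditary discrepancy, up to logarithmic factors.

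**Keywords:** on-line learning, gradient descent, inner product spaces, linear smoothers, factorization norm, hereditary discrepancy.

## 1 Introduction

We study on-line prediction of real labels. In each of at most $m$ trials, the predictor

- sees an instance $x_t$ from an arbitrary set $\mathcal X$,
- announces a number $\hat y_t$,
- and is then told the label $y_t$.

Its loss is $\sum_t(\hat y_t-y_t)^2$. This is compared with $L_f=\sum_t(f(x_t)-y_t)^2$ for the functions $f$ of a class $F$. No probabilistic assumption is made.

Cesa-Bianchi, Long and Warmuth [CLW93], extending noise-free work of Faber and Mycielski [FM91], gave a general method for such problems. Map each instance to a vector $\phi_t$ of norm at most $X$ in an inner product space, so that every $f\in F$ satisfies $f(x_t)=(w,\phi_t)$ for some $w$ of norm at most $W$. Then run gradient descent (**GD**):

$$\hat w_1=0,\qquad \hat y_t=(\hat w_t,\phi_t),\qquad \hat w_{t+1}=\hat w_t+\eta(y_t-\hat y_t)\phi_t .$$

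If $L_f\le E$ for some $f\in F$ and $\eta$ is tuned, the loss is at most $(\sqrt E+WX)^2$. They applied this reduction to smooth functions, and it now underlies kernel methods for on-line regression.

How general is the method? Two limits are known. The first is that each prediction of **GD** is a linear combination of the past labels, with coefficients determined by the instances. We call any algorithm with this property a *linear predictor*. Examples are nearest neighbor rules, spline interpolation, ridge regression, Kalman filters, and least squares on any representation learned from unlabeled data. The second limit is that some easily learned classes have no useful embedding [BES02].

The analysis of [CLW93] remains valid if $\phi_t$ depends on all of $x_1,\dots,x_t$. We call such a map an *on-line embedding*. It never sees a label. We show that with this freedom the second limit disappears, and linearity is essentially the only one left.

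## 2 Overview of results

Let $\mathrm{Lin}_m(F,E)$ be the best worst-case loss of a linear predictor on sequences for which some $f\in F$ has $L_f\le E$. Let $D=\mathrm{Lin}_m(F,0)$. Our main result (Theorems 4.2 and 7.1) is that every bounded class has a single on-line embedding for which, for every $E\ge0$,

$$(\sqrt E+\sqrt D)^2\ \le\ \mathrm{Lin}_m(F,E)\ \le\ \text{worst-case loss of tuned }\mathbf{GD}\ \le\ \bigl(\sqrt E+C\sqrt D\log^{3/2}m\bigr)^2. \tag{2.1}$$

So the form of the bound of [CLW93] governs linear prediction of every class. In particular, any noise-free linear predictor can be made to tolerate noise, however unstable it is.

If the coefficient vectors of the given predictor have bounded norm, the construction needs no knowledge of $F$. It uses the predictor as a black box, takes expected polynomial time, and costs $\log m$ in place of $\log^{3/2}m$ (Theorem 4.1). That factor is optimal (Theorem 7.3). For predictors that already obey loss bounds of the kind proved in [CLW93], nothing is lost, not even a constant (Theorem 4.3).

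We next ask which classes can be learned in this way. Theorem 5.2 shows that **GD** on an on-line embedding has excess loss $o(m)$ for every bounded class for which any algorithm does.

For Boolean classes we obtain rates. Let $F$ have Littlestone dimension $d_L$. On each sequence, our embedding has $(WX)^2$ within a factor $O(d_L\log^3m)$ of the best embedding chosen in hindsight (Theorem 5.1). The factor $d_L$ is necessary up to logarithms (Theorem 7.4). It follows that $D$ is the squared hereditary discrepancy of $F$ on $m$ points, up to a factor $d_L\,\mathrm{polylog}\,m$. For a fixed learnable class of VC dimension at most $d$, where $d\ge2$, the noise-free loss is thus $\tilde O(m^{1-1/d})$. We exhibit classes that attain this rate and on which **GD** loses $m/4$ with every fixed bounded embedding.

Hassibi, Sayed and Kailath [HSK96] proved a minimax property of **GD** in a given Euclidean space. Srebro, Sridharan and Tewari [SST11] and Gatmiry, Schneider and Jegelka [GSJ24] showed that mirror descent and related methods are universal for on-line convex problems. They allow an arbitrary regularizer, so their predictions are in general nonlinear in the labels. We keep the Euclidean update. Linear estimators have a minimax theory in statistics [DLM90], and spectral lower bounds for kernel methods appear in [WV05].

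When the instances are known in advance, the least value of $WX$ is the factorization norm $\gamma_2$. Matoušek, Nikolov and Talwar [MNT20] related it to hereditary discrepancy. The closest earlier work is by Nikolov, Tang and Ullman [NTU26]. They factor a finite matrix whose rows arrive on-line, within logarithmic factors of $\gamma_2$. For finite classes, Theorem 5.1 is a result of their kind. Our contributions are the simulation of arbitrary linear predictors, the equivalence (2.1), and the treatment of all learnable classes.

Section 3 gives definitions, and Section 4 contains the simulation. Section 5 applies it to learnable classes. Section 6 compares on-line with fixed embeddings. Section 7 proves lower bounds, and Section 8 lists what remains open.

## 3 Preliminaries

Throughout, $m\ge2$ is known and all sequences have length at most $m$. The class $F$ is a nonempty, uniformly bounded set of real functions on $\mathcal X$. Logarithms written $\log$ are binary. The letters $C$ and $c$ denote positive absolute constants that may vary between occurrences.

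A linear predictor $A$ assigns to each $(x_1,\dots,x_t)$ a *coefficient vector* $a\in\mathbf R^{t-1}$ and predicts $\sum_{s<t}a_sy_s$. On a given instance sequence these vectors form a strictly lower triangular matrix, also written $A$. The vector of errors is $(I-A)y$. We put $D_m(F)=\mathrm{Lin}_m(F,0)$. A *copying rule* is a linear predictor whose coefficient vectors are standard unit vectors or zero.

An on-line embedding assigns to each $(x_1,\dots,x_t)$ a vector $\phi_t$ in a real inner product space. It is *fixed* if $\phi_t$ is a function of $x_t$ alone. Let $\gamma_m(F)$ be the infimum of $WX$ over on-line embeddings with these two properties:

1. $\|\phi_t\|\le X$ always.
2. For each instance sequence and each $f\in F$, some $w$ with $\|w\|\le W$ has $(w,\phi_t)=f(x_t)$ for all $t$.

Let $\gamma_2(F|\mathbf x)$ be the same infimum for a single instance sequence $\mathbf x$ known in advance.

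A randomized embedding into $\ell_2$ yields a deterministic one. Regard $\phi_t$ and $w$ as elements of the space of square-integrable random vectors, with inner product $\mathbf E(w,\phi_t)$. Squared norms then become expected squared norms.

The following is Theorem 4.1 of [CLW93], with its free parameter set to $1/(2-\beta)$, together with Theorem 4.3 of that paper. Write $L_w=\sum_t((w,\phi_t)-y_t)^2$.

**Fact 3.1 ([CLW93]):** *Suppose $\|\phi_t\|\le X$ for all $t$, and let $\eta=\beta/X^2$. If $0<\beta<1$, then for every $w$ the loss of* **GD** *is at most*

$$\frac{L_w}{1-\beta}+\frac{X^2\|w\|^2}{\beta}. \tag{3.1}$$

*If $\|w\|\le W$, $L_w\le E$ and $\beta=WX/(\sqrt E+WX)$, the loss is at most $(\sqrt E+WX)^2$.*

Since **GD** on an on-line embedding is a linear predictor, $D_m(F)\le\gamma_m(F)^2$.

## 4 Simulating a linear predictor by gradient descent

We begin with predictors whose coefficients are bounded, and then remove this assumption.

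### 4.1 Bounding the size of the coefficients

Let $A$ be a linear predictor whose coefficient vectors have Euclidean norm at most $\sigma$, where $\sigma\ge1$. Fix an instance sequence and a vector $u$ with one entry per trial. Think of $u$ as the clean labels. Let $D_A(u)$ be the largest loss of $A$ on any subsequence of $\langle(x_t,u_t)\rangle_t$.

The idea is to run $A$ on nested random samples of the past. A sparse sample gives large errors, but its predictions lie in a space of low dimension. These two effects balance at every sampling rate.

Let $e_t$ be the standard unit vector of trial $t$. For $S\subseteq\{1,\dots,t\}$ define the *residual* $r(S,t)$ as follows. If $t\in S$, it is $0$. Otherwise it is $e_t-a$, where $a$ is the coefficient vector, supported on $S$, that $A$ uses on $x_t$ after seeing only the trials in $S$. In that case $r(S,t)\cdot u$ is the error of $A$. Computing a residual requires no labels.

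---

**Algorithm EMBED.**
Input: $A,\sigma,m$. Let $K=\lceil\log 2m\rceil$, $M=2^K$, $\Lambda=4+\ln(1+\sigma^2)$ and $X^2=4(1+K\Lambda)$.

- A *run* starts with empty sets $S_0,\dots,S_K$ and empty lists $R_*,R_0,\dots,R_{K-1}$. Each list entry of each run has its own coordinate of $\ell_2$. After $M$ attempts, a new run starts.
- On trial $t$, repeat the following *attempt* until a vector is output.
  1. For $0\le k\le K$, let $r^k=r(S_k,t)$.
  2. Append $r^0$ to $R_*$. For each $k<K$, append $2^{-k/2}(r^{k+1}-r^k)$ to $R_k$.
  3. For each $k<K$, write $r^{k+1}-r^k$ as a linear combination of the entries of $R_k$, minimizing the sum of the squared coefficients. Let $\phi$ consist of all these coefficients and a $1$ at the new entry of $R_*$.
  4. Draw a fresh integer $h\ge0$ with $\Pr(h\ge k)=2^{-k}$. For each $k\le\min\{h,K-1\}$ with $t\notin S_k$, insert $t$ into $S_k$ and append $r^k$ to $R_k$.
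  5. If $\|\phi\|\le X$, output $\phi_t=\phi$.

Figure 4.1: Building an embedding from a linear predictor. (See Theorems 4.1 and 4.2.)

---

The sets satisfy $S_0\supseteq S_1\supseteq\dots\supseteq S_K=\emptyset$, so $r^{k+1}-r^k$ is supported on $S_k$. The entries appended to $R_k$ in step 4 form a triangular basis of $\mathbf R^{S_k}$ with unit diagonal.

Let $w$ have the value $g\cdot u$ at the coordinate of each list entry $g$. Since $r^K=e_t$, every attempt on trial $t$ satisfies

$$(w,\phi)=\Bigl(r^0+\sum_{k<K}(r^{k+1}-r^k)\Bigr)\cdot u=u_t. \tag{4.1}$$

The next two lemmas concern a single run. Expectations are conditional on everything before that run.

**Lemma 4.1:** *The expected sum of $(g\cdot u)^2$ over the list entries $g$ of a run is at most $(1+7K)D_A(u)$.*

**Proof.** Write $D=D_A(u)$, and let $T_k$ be the sum of $(r^k\cdot u)^2$ over the attempts.

Let $k<K$. The attempts with $h\ge k$ contribute to $T_k$ exactly the loss of $A$ on the final subsequence $S_k$, which is at most $D$. Each $h$ is drawn after $r^k$ is determined, so $2^{-k}\mathbf ET_k\le D$. Subsequences of length one show that $u_t^2\le D$, so also $T_K\le2^KD$.

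The list $R_*$ contributes $T_0\le D$. The entries of $R_k$ from step 4 contribute at most $D$. Those from step 2 contribute at most $2^{1-k}(T_k+T_{k+1})$, whose expectation is at most $6D$. □

The second lemma uses the telescoping of determinants familiar from on-line ridge regression [AW01].

**Lemma 4.2:** *The expected sum of $\|\phi\|^2$ over the attempts of a run is at most $M(1+K\Lambda)$.*

**Proof.** Fix $k<K$, and let $n$ be the final size of $S_k$. Then $\mathbf En\le M2^{-k}$. If $n=0$, the list $R_k$ contributes nothing.

Let $z_1,\dots,z_n$ be the entries of $R_k$ from step 4, and let $v_1,\dots,v_J$ be those from step 2, where $J\le M$. On $\mathbf R^{S_k}$ define

$$P_i=\sum_{j\le n}z_jz_j^T+\sum_{l\le i}v_lv_l^T .$$

The vectors $v_1,\dots,v_i$ lie in the span of the $z_j$ appended before attempt $i$. So any representation of $v_i$ by $z_1,\dots,z_n,v_1,\dots,v_i$ gives coefficient zero to the later $z_j$. The least sum of squared coefficients available for $v_i$ at attempt $i$ is therefore

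$$v_i^TP_i^{-1}v_i=1-\frac{\det P_{i-1}}{\det P_i}\le\ln\frac{\det P_i}{\det P_{i-1}}.$$

Step 3 represents $2^{k/2}v_i$. Hence the total contribution of $R_k$ is at most

$$2^k\ln(\det P_J/\det P_0). \tag{4.2}$$

We have $\det P_0=1$, $\|z_j\|^2\le1+\sigma^2$ and $\|v_i\|^2\le4\sigma^22^{-k}$. By the inequality of arithmetic and geometric means,

$$\ln\det P_J\le n\ln\frac{(1+\sigma^2)(n+4M2^{-k})}{n}\le n\ln(1+\sigma^2)+4M2^{-k}.$$

So (4.2) has expectation at most $M\Lambda$. Sum over $k$, and add $M$ for the list $R_*$. □

**Theorem 4.1:** *Choose $\sigma\ge1$ and a linear predictor $A$ whose coefficient vectors have norm at most $\sigma$. Then* **EMBED** *is a randomized on-line embedding with $\|\phi_t\|\le X$. For every instance sequence and every $u$, there is a random $w$ with $(w,\phi_t)=u_t$ for all $t$ and*

$$X^2\,\mathbf E\|w\|^2\le C\,D_A(u)\,(\log m)^2\log(2\sigma).$$

*In expectation,* **EMBED** *makes $O(m\log m)$ calls to $A$ and $m^{O(1)}$ arithmetic operations.*

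**Proof.** Suppose a run uses all $M$ attempts without finishing the sequence. Fewer than $m\le M/2$ of these attempts gave an output, so the sum of $\|\phi\|^2$ exceeds $MX^2/2=2M(1+K\Lambda)$. By Lemma 4.2 and Markov's inequality, this has conditional probability at most $1/2$.

The expected number of runs is therefore at most $2$, which gives the time bound. By Lemma 4.1, $\mathbf E\|w\|^2\le2(1+7K)D_A(u)$. Multiply by $X^2$ and use (4.1). □

Combine this with (3.1). On any fixed sequence with labels $y$, and for every $u$, the expected loss of **GD** is at most

$$\frac{\|y-u\|^2}{1-\beta}+\frac{C\,D_A(u)(\log m)^2\log(2\sigma)}{\beta}.$$

Thus **GD** does well whenever the labels are close to a signal on whose subsequences $A$ does well.

### 4.2 Predictors with arbitrary coefficients

A noise-free predictor may have enormous coefficients, as Gaussian elimination does. The function $r\mapsto r\cdot u$ is then still small on its residuals whenever $u$ comes from $F$. We exploit this by measuring residuals in the geometry of $F$.

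**Theorem 4.2:** *For every class $F$,*

$$D_m(F)\le\gamma_m(F)^2\le C\,D_m(F)\log^3m .$$

**Proof.** The first inequality was noted in Section 3. For the second, let $A$ be a linear predictor with noise-free loss at most $D$, where $D>0$.

Identify a vector $r$ with the function $f\mapsto\sum_tr_tf(x_t)$ on $F$, and give such functions the supremum norm. Every nonzero residual is the error of $A$ at the end of some subsequence, so $\|r^k\|_\infty\le\sqrt D$. Let $V_k$ be the span of the functions $e_s$ with $s\in S_k$, and let $\delta=\sqrt{D/M}$.

Run **EMBED** with three changes.

- Linear combinations in step 3 are taken in the space of functions on $F$.
- In step 4, $r^k$ is not appended. Instead, if the insertion of $t$ enlarges $V_k$, append an element $z$ of the new space whose norm and whose distance from the old space both equal $\delta$. To obtain $z$, subtract from $e_t$ a best approximation in the old space and rescale.
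- Set $\Lambda=\ln(5M^2)$.

For $f\in F$, let $w$ have the value $g(f)$ at each entry $g$. Then (4.1) holds with $u_t=f(x_t)$. Lemma 4.1 holds with $D$ in place of $D_A(u)$, because the new entries of $R_k$ contribute at most $M\delta^2=D$.

Now consider Lemma 4.2. The new entries $z_1,\dots,z_n$ form a basis of the final space $V_k$, and $\mathbf En\le M2^{-k}$. Each $v_i$ again lies in the span of the earlier $z_j$. So (4.2) holds in any system of coordinates on $V_k$, and we choose a convenient one.

By the Hahn–Banach theorem there are linear functionals $\psi_j$ of norm one with $\psi_j(z_j)=\delta$ and $\psi_j(z_l)=0$ for $l<j$. Use the coordinates $\psi_1/\delta,\dots,\psi_n/\delta$. In them the $z_j$ form a triangular matrix with unit diagonal, so $\det P_0=1$. Each diagonal entry of $P_J$ is at most

$$n+J\cdot4D/\delta^2\le5M^2 .$$

Hadamard's inequality gives $\ln\det P_J\le n\Lambda$, and Lemma 4.2 follows as before.

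The proof of Theorem 4.1 now yields $X^2\mathbf E\|w\|^2\le8(1+K\Lambda)(1+7K)D$. Pass to a deterministic embedding as in Section 3, and let $D$ decrease to $D_m(F)$. □

With Fact 3.1, this proves the upper bounds in (2.1).

### 4.3 Predictors that already tolerate noise

The bound (3.1) has an exact converse. The inner product can be read off from the coefficients of the predictor.

**Theorem 4.3:** *The number $\gamma_m(F)$ is the infimum of those $\kappa\ge0$ with the following property. For every $0<\beta<1$, some linear predictor has loss at most $L_f/(1-\beta)+\kappa^2/\beta$ on all sequences and for all $f\in F$.*

**Proof.** Every $\kappa>\gamma_m(F)$ has the property, by Fact 3.1.

Conversely, let $A$ be such a predictor for given $\kappa$ and $\beta$. Let $Y$ bound all $|f(x)|$, and put $W^2=\kappa^2+\beta mY^2$. On a given instance sequence, identify $f$ with its vector of values and define

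$$G=I+\frac{1-\beta}{\beta}(A+A^T).$$

For every label vector $y$,

$$\|y\|^2-2y^TAy\le\|(I-A)y\|^2\le\frac{\|y-f\|^2}{1-\beta}+\frac{\kappa^2}{\beta}.$$

Multiplying by $1-\beta$ and rearranging gives $2\,y\cdot f\le\beta\,y^TGy+W^2/\beta$. This holds for all real multiples of $y$. Hence $G$ is positive semidefinite, and

$$(y\cdot f)^2\le W^2\,y^TGy. \tag{4.3}$$

The matrix $G$ has unit diagonal, and the matrix of a prefix of the sequence is a leading principal submatrix of $G$. So unit vectors $\phi_1,\phi_2,\dots$ in $\mathbf R^m$ with Gram matrix $G$ can be chosen on-line. By (4.3), the map $\sum_ty_t\phi_t\mapsto y\cdot f$ is a well-defined linear functional of norm at most $W$. Thus $\gamma_m(F)\le W$. Let $\beta\to0$. □

## 5 Application to learnable classes

To construct an embedding, it now suffices to construct a noise-free linear predictor. Its coefficients cannot depend on the labels, so they must serve all targets at once. We treat this as a load balancing problem.

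### 5.1 Predicting for all targets at once

An *expert* $v$ assigns a number $v_t$ to each $(x_1,\dots,x_t)$. A finite set of experts is an *$\epsilon$-cover* of $F$ if, for each instance sequence and each $f\in F$, some expert has $|v_t-f(x_t)|\le\epsilon$ for all $t$.

Call $v$ *alive* at trial $t$ if some $f\in F$ is within $\epsilon$ of it on all trials up to $t$. The *cost* for $v$ of a coefficient vector $a$ at trial $t$ is $(v_t-\sum_{s<t}a_sv_s)^2$ if $v$ is alive, and $0$ otherwise.

---

**Algorithm BALANCE.**
Input: an integer $p\ge1$, an $\epsilon$-cover with at most $2^p$ experts, and for each $t$ a compact set of allowed coefficient vectors.

- On trial $t$, use an allowed vector that minimizes $\|Z_t\|_p$. Here $Z_t(v)$ is the total cost for $v$ of the vectors used on trials $1,\dots,t$.

Figure 5.1: A linear predictor built from a cover. (See Theorems 5.1 and 5.2.)

---

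The greedy rule and the first step of its analysis are due to Awerbuch et al. [AAG+95]. Our use of it resembles the construction of spanning trees with low crossing number [CW89].

**Lemma 5.1:** *Cut an instance sequence into at most $p$ blocks of consecutive trials. Suppose that on each block some allowed vectors, chosen in hindsight, have total cost at most $\Gamma$ for every expert. Then* **BALANCE** *has total cost at most $12p\Gamma$ for every expert.*

**Proof.** Fix a block. Let $Z'$ and $Z$ be the cost vectors of **BALANCE** at its start and end. Let $Z^*_t$ be the cost of the hindsight vectors within the block up to trial $t$. By the greedy choice and then by convexity,

$$\|Z_t\|_p^p-\|Z_{t-1}\|_p^p\le\|Z_{t-1}+Z_t^*-Z_{t-1}^*\|_p^p-\|Z_{t-1}\|_p^p\le\|Z+Z_t^*\|_p^p-\|Z+Z_{t-1}^*\|_p^p .$$

Put $a=\|Z'\|_p$, $b=\|Z\|_p$ and $g=2\Gamma$. There are at most $2^p$ experts, so $\|Z_t^*\|_p\le g$. Summing over the block gives $b^p-a^p\le(b+g)^p-b^p$.

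Suppose $b>4pg$, and let $s=pg/b<1/4$. Then $(a/b)^p\ge2-e^s\ge e^{-2s}$, so $a\ge be^{-2g/b}\ge b-2g$. In all cases, therefore, $b\le\max\{4pg,\,a+2g\}$. After $p$ blocks the norm is at most $6pg$. □

### 5.2 Boolean classes

The *Littlestone dimension* $d_L$ of a Boolean class is its optimal mistake bound. Such a class has a $0$-cover with at most $(m+1)^{d_L}$ experts [BPS09].

**Theorem 5.1:** *Suppose $F$ has a $0$-cover with at most $2^p$ experts, where $p\ge1$. Then there is an on-line embedding with $\|\phi_t\|\le1$ and the following property. For every instance sequence $\mathbf x$ and every $f\in F$, some $w$ satisfies $(w,\phi_t)=f(x_t)$ for all $t$ and*

$$\|w\|^2\le C\,p\,(\log m)^2\,\gamma_2(F|\mathbf x)^2 .$$

*For a Boolean class with $d_L\ge1$, one may take $p=\lceil d_L\log(m+1)\rceil$.*

**Proof.** Let $A$ be **BALANCE**, with all vectors of norm at most $1$ allowed. Given $\mathbf x$ and $W>\gamma_2(F|\mathbf x)$, choose in hindsight an embedding of $\mathbf x$ with parameters $X=1$ and $W$. Run **GD** on it with $\eta=1$. For arbitrary labels,

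$$\|\hat w_{t+1}\|^2\le\|\hat w_t\|^2+2(y_t-\hat y_t)\hat y_t+(y_t-\hat y_t)^2\le\|\hat w_t\|^2+y_t^2 .$$

Hence $\hat y_t^2\le\sum_{s<t}y_s^2$, so its coefficient vectors are allowed.

While an expert is alive, it agrees with a member of $F$. By Fact 3.1, these vectors cost it at most $W^2$. Lemma 5.1, with one block, shows that $A$ loses at most $12p\,\gamma_2(F|\mathbf x)^2$ on the labels of any $f\in F$. The same bound holds on subsequences, because deleting instances does not increase $\gamma_2$.

Apply Theorem 4.1 with $\sigma=1$, pass to a deterministic embedding, and rescale. □

The *hereditary discrepancy* of $F$ on $m$ points is

$$H_m(F)=\sup_{|S|\le m}\ \min_{\varepsilon\in\{\pm1\}^S}\ \sup_{f\in F}\Bigl|\sum_{x\in S}\varepsilon_xf(x)\Bigr| .$$

**Fact 5.1 ([LSV86, MNT20]):** *Consider the matrix of values of $N$ functions on $k$ points. Let $H$ be its hereditary discrepancy, and let $\Delta$ be the maximum of $|\det U|^{1/j}$ over all $j$ and all its $j\times j$ submatrices $U$. Then*

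$$\Delta\le2H,\qquad\gamma_2\le C\Delta\log(2k),\qquad H\le C\gamma_2\sqrt{\log(2N)} .$$

**Corollary 5.1:** *If $F$ is Boolean and $1\le d_L<\infty$, then*

$$\frac{c\,H_m(F)^2}{d_L\log^3m}\le D_m(F)\le\gamma_m(F)^2\le C\,d_L\,H_m(F)^2\log^5m .$$

**Proof.** The upper bound follows from Theorem 5.1 and the first two inequalities of Fact 5.1. For the lower bound, $F$ has at most $(m+1)^{d_L}$ restrictions to any $m$ points. The last two inequalities give $H^2\le Cd_L\Delta^2\log^3m$. Finally, $\Delta^2\le D_m(F)$ by Theorem 7.2 below. □

If $F$ has VC dimension at most $d$, where $d\ge2$, then $H_m(F)^2=O_d(m^{1-1/d})$ [Mat95]. So $\gamma_m(F)^2=O_d(d_L\,m^{1-1/d}\log^5m)$.

### 5.3 Real-valued classes

Here functions and labels take values in $[-1,1]$. The *excess loss* of a predictor is its loss minus $\inf_fL_f$.

Consider complete binary trees whose nodes carry pairs $(x,s)\in\mathcal X\times\mathbf R$. The class $F$ *shatters* such a tree at scale $\alpha$ if, for every path with successive turns $\varepsilon_t\in\{\pm1\}$, some $f\in F$ has $\varepsilon_t(f(x_t)-s_t)\ge\alpha/2$ along that path. The *sequential fat-shattering dimension* at scale $\alpha$ is the supremum of the depths of shattered trees.

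**Fact 5.2:** *Suppose this dimension is finite at every scale, and fix $\epsilon>0$.*

1. *([RST10]) $F$ has $\epsilon$-covers of size polynomial in $m$.*
2. *([MV03]) There is a number $Q$ such that, for all $k$ and all $x_1,\dots,x_k$, the value vectors of $F$ are covered by $Q$ Euclidean balls of radius $\epsilon\sqrt k$ with centers in $[-1,1]^k$.*

Part 2 requires only that the ordinary fat-shattering dimension be finite. That dimension is at most the sequential one.

**Theorem 5.2:** *For $F\subseteq[-1,1]^{\mathcal X}$ the following are equivalent. All algorithms may depend on $m$.*

1. *Some algorithm has worst-case excess loss $o(m)$.*
2. *The sequential fat-shattering dimension of $F$ is finite at every scale.*
3. *Some copying rule has worst-case noise-free loss $o(m)$.*
4. **GD** *on some on-line embedding has worst-case excess loss $o(m)$.*

**Proof.** Clearly 4 implies 1.

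*1 implies 2.* This argument is standard [RST10]. Walk down a shattered tree of depth $m$, drawing $y_t=\varepsilon_t\in\{\pm1\}$ with conditional mean $s_t$. Any algorithm has expected loss at least $\mathbf E\sum_t(y_t-s_t)^2$. The function belonging to the path lies between $s_t$ and $y_t$, at distance at least $\alpha/2$ from $s_t$. So the expected excess loss is at least $m\alpha^2/4$.

*2 implies 3.* Fix $0<\epsilon\le1$. Run **BALANCE** on an $\epsilon$-cover with $p=O(\log m)$, allowing only the standard unit vectors and zero. Cut the sequence into at most $p$ blocks of length at most $\lceil m/p\rceil$.

On a block of length $k$, take centers $g^1,\dots,g^Q$ from Fact 5.2. Let the *type* of trial $t$ be $(\lfloor g_t^j/\epsilon\rfloor)_{j\le Q}$. There are at most $B=(2/\epsilon+2)^Q$ types. In hindsight, let each trial copy the latest earlier trial of its type in the block, and predict $0$ if there is none. No trial is copied twice.

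Consider the trials of the block on which an expert $v$ is alive. On them, $v$ is within Euclidean distance $2\epsilon\sqrt k$ of some $g^j$. The copying errors of $g^j$ have norm at most $\epsilon\sqrt k$, so those of $v$ have norm at most $5\epsilon\sqrt k$. Each of the at most $B$ other trials costs at most $4$. Lemma 5.1 therefore applies with $\Gamma=4B+25\epsilon^2\lceil m/p\rceil$.

On each trial, the error on $f$ differs by at most $2\epsilon$ from the error on the expert that covers $f$. So the loss on $f$ is at most

$$24p\Gamma+8\epsilon^2m\le C\epsilon^2m+O_{F,\epsilon}(\log m).$$

As $\epsilon$ was arbitrary, 3 follows.

*3 implies 4.* Fix $0<\delta<1/4$. Choose $n\ge1/\delta$ and a copying rule with noise-free loss at most $\delta n$ on sequences of length at most $2n$. Let $m\ge n$.

After each trial, store its instance with probability $n/m$, until $2n$ instances are stored. Let $\phi_t=e_j\in\mathbf R^{2n}$ if the rule, given the stored instances and then $x_t$, copies the $j$th stored instance. Let $\phi_t=0$ if the rule uses the zero vector or the store is full. For $f\in F$, let $w$ list the values of $f$ on the stored instances, padded with zeros. Then $\|w\|^2\le2n$.

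On the stored trials, the quantities $(f(x_t)-(w,\phi_t))^2$ sum to at most $\delta n$. Until the store is full, each trial is stored with probability $n/m$, independently of this quantity. By Chebyshev's inequality, the store fills with probability at most $1/n$. Hence

$$\mathbf E\sum_t\bigl(f(x_t)-(w,\phi_t)\bigr)^2\le\delta m+m/n\le2\delta m .$$

Pass to the deterministic embedding. Jensen's inequality and the triangle inequality give $\sqrt{L_w}\le\sqrt{L_f}+\sqrt{2\delta m}$. Now use (3.1) with $\beta=\sqrt\delta$, together with $L_f\le4m$. The excess loss is at most $C\sqrt\delta\,m+2n/\sqrt\delta$. As $\delta$ was arbitrary, 4 follows. □

The randomized embedding in the last step is very simple. It sorts the instances into a bounded number of cells without seeing any label, and **GD** keeps a moving average in each cell.

## 6 A comparison to fixed embeddings

We now show that the embedding must be allowed to depend on earlier instances. Fix $d\ge2$. Let the domain be the disjoint union, over all primes $q$, of the $d$-dimensional projective spaces over the field with $q$ elements. Let $F_d$ consist of the indicator functions of their hyperplanes.

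**Proposition 6.1:** *The class $F_d$ has these properties.*

1. *Some nonlinear predictor has noise-free loss at most $d$.*
2. *Both $D_m(F_d)$ and $\gamma_m(F_d)^2$ lie between $\Omega_d(m^{1-1/d})$ and $O_d(m^{1-1/d}\log^5m)$.*
3. *With any fixed bounded embedding and any learning rate, the worst-case noise-free loss of* **GD** *is at least $m/4$.*

**Proof.** For part 1, predict $1$ exactly on the span of the positive instances seen so far. Each mistake raises the rank of that span, which never exceeds $d$. So the Littlestone dimension, and hence the VC dimension, is at most $d$. The upper bound in part 2 then follows from Section 5.2.

The space of order $q$ has $n\le2q^d$ points and $n$ hyperplanes. Its incidence matrix $U$ satisfies $UU^T=q^{d-1}I+\lambda\mathbf 1\mathbf 1^T$ with $\lambda\ge0$. Hence $|\det U|^{2/n}\ge q^{d-1}$. For large $m$, choose a prime between $(m/2)^{1/d}/2$ and $(m/2)^{1/d}$ and apply Theorem 7.2. This gives the lower bound in part 2.

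For part 3, suppose $\|\phi(x)\|\le X$ everywhere. Let the target be a random hyperplane $\pi$ in the space of order $q$, and let $k$ be its size. Let $\mu_\pi$ and $\mu$ be the means of $\phi$ over $\pi$ and over the whole space. Two distinct random points of $\pi$ form a uniformly random pair of distinct points, so their centered images have nonpositive expected inner product. Therefore $\mathbf E\|\mu_\pi-\mu\|^2\le X^2/k$.

On each trial, toss a fair coin and present a uniform point either of $\pi$ or of the whole space. Given $\pi$ and the past, Jensen's inequality bounds the expected loss from below by

$$\tfrac12\bigl(1-(\hat w_t,\mu_\pi)\bigr)^2+\tfrac12\bigl((\hat w_t,\mu)-k/n\bigr)^2\ \ge\ \tfrac14\bigl(1-k/n-(\hat w_t,\mu_\pi-\mu)\bigr)^2 .$$

The norm of $\hat w_t$ is bounded in terms of $m$, $\eta$ and $X$ alone. As $q\to\infty$ we have $k\to\infty$ and $k/n\to0$, so the expectation of the right side tends to $1/4$. □

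## 7 Lower bounds

We first prove the left inequality of (2.1). For balls in inner product spaces, [CLW93] proved it for all algorithms.

**Theorem 7.1:** *For every $F$ and every $E\ge0$, $\ \mathrm{Lin}_m(F,E)\ge(\sqrt E+\sqrt{D_m(F)})^2$.*

**Proof.** Let $E>0$, and let a linear predictor $A$ guarantee loss at most $V$. By symmetry and convexity,

$$\|(I-A)(sf+\nu)\|\le\sqrt V\qquad\text{whenever } f\in F,\ |s|\le1,\ \|\nu\|\le\sqrt E. \tag{7.1}$$

One trial with $s=0$ shows that $V\ge E$. Choose $\kappa>\sqrt V-\sqrt E$, and put $\rho=\sqrt E/\kappa$.

Let $A'$ predict as $A$ does when $A$ is fed the labels $y_t+\rho\xi_t$, where $\xi_t=y_t-\hat y_t$ is the error of $A'$. Then $A'$ is linear, and the error vector of $A$ in this simulation is $(1+\rho)\xi$.

Suppose $\|\xi\|>\kappa$ on the labels of some $f\in F$. Scale these labels down until $\|\xi\|=\kappa$. Then $\|\rho\xi\|=\sqrt E$, and (7.1) gives $\kappa+\sqrt E\le\sqrt V$. This contradicts the choice of $\kappa$. So $D_m(F)\le\kappa^2$ for every such $\kappa$. □

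The next bound is close in spirit to those of [LSV86, WV05].

**Theorem 7.2:** *Choose $k\le m$, instances $x_1,\dots,x_k$ and functions $f_1,\dots,f_k$. Let $U=(f_j(x_i))_{i,j}$. The noise-free loss of any linear predictor on these instances, averaged over the $f_j$, is at least $|\det U|^{2/k}$.*

**Proof.** The average loss is the mean of the squared singular values of $(I-A)U$. Their geometric mean is $|\det U|^{2/k}$, because $\det(I-A)=1$. □

The simulations of Section 4 cannot avoid logarithmic factors.

**Theorem 7.3:** *Let $m$ be a power of two.*

1. *Let $A$ be the rule that repeats the previous label. Suppose that $\|\phi_t\|\le X$ for $t\le m$, and that every $u\in\mathbf R^m$ with $D_A(u)\le1$ has the form $u_t=(w,\phi_t)$ with $\|w\|\le W$. Then $WX\ge c\log m$. So Theorem 4.1 is optimal for bounded $\sigma$.*
2. *There is a class with $\gamma_m(F)^2\ge c\,D_m(F)\log m>0$.*

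**Proof.** For part 1, consider the dyadic intervals $I=[a,a+h]$ in $[0,m]$ with $h=2,4,\dots,m$. Let $\tau_I(t)=\min\{t-a,\,a+h-t\}/\sqrt h$ on $I$, and let $\tau_I=0$ elsewhere. As a vector in $\mathbf R^m$, it has $\|\tau_I\|^2\ge h^2/12$. For $\varepsilon\in\{\pm1\}^m$ put

$$u^\varepsilon=\sum_I\mathrm{sgn}(\varepsilon\cdot\tau_I)\,\tau_I .$$

The intervals of length $h$ together contribute a function that is bounded by $\sqrt h/2$ and has Lipschitz constant $1/\sqrt h$. Hence

$$|u^\varepsilon(t)-u^\varepsilon(s)|\le\sum_h\min\bigl\{\sqrt h,\ |t-s|/\sqrt h\bigr\}\le7\sqrt{|t-s|} .$$

As $u^\varepsilon(0)=0$, this gives $D_A(u^\varepsilon)\le49m$. So $u^\varepsilon$ is represented by a vector of norm at most $7W\sqrt m$. For uniformly random $\varepsilon$, Khintchine's inequality gives

$$\frac{m\log m}{\sqrt{24}}\le\sum_I\frac{\|\tau_I\|}{\sqrt2}\le\mathbf E\,\varepsilon\cdot u^\varepsilon\le7W\sqrt m\ \mathbf E\Bigl\|\sum_t\varepsilon_t\phi_t\Bigr\|\le7WXm .$$

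For part 2, take the threshold functions on $\{1,\dots,m\}$, and copy the nearest earlier instance. This rule errs at most twice before both labels have been seen. Every later error at least halves the gap between the positive and the negative instances. So $D_m(F)\le2+\log m$. On the other hand, the $m\times m$ triangular matrix of ones has $\gamma_2\ge c\log m$ (see [MNT20]). □

Finally, we show that the Littlestone dimension must enter Theorem 5.1 as a factor.

**Theorem 7.4:** *Choose a prime $q$ and an integer $b\ge1$. Let $n=q^2+q+1$ and $m=nb$. There is a Boolean class with $d_L\le b+2$ such that $\gamma_2(F|\mathbf x)^2\le Cq\log^2m$ for all $\mathbf x$, but $\gamma_m(F)^2\ge D_m(F)\ge qb/4$.*

**Proof.** Let $U$ be the incidence matrix of the projective plane of order $q$. For $z,\theta\in\{1,\dots,2^b\}$, put $f_{j,\theta}(i,z)=U_{ij}\,\mathbf 1[z\le\theta]$.

To bound $d_L$, predict $0$ unless $i$ is in the span of the points that have had a positive label. If it is, use the halving algorithm for $\theta$. This makes at most $2+b$ mistakes.

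The matrix $U$ has $\gamma_2\le\sqrt{q+1}$, by the identity embedding. Thresholds on $m$ values have $\gamma_2\le C\log m$, by dyadic intervals. The tensor product of these embeddings gives the bound on $\gamma_2(F|\mathbf x)$.

Now draw $j$ and $\theta$ uniformly, and carry out a binary search for $\theta$ in $b$ stages. In a stage with test value $z$, present $(1,z),\dots,(n,z)$. Given the instances up to the end of this stage, $j$ is uniform and $s=\mathbf 1[z\le\theta]$ is an independent fair bit. The error vector of the stage has the form $s(I-A')Ue_j+\zeta_j$. Here $A'$ is strictly lower triangular, and $\zeta_j$ does not depend on $s$. Its expected squared norm is at least $\frac14\mathbf E\|(I-A')Ue_j\|^2$. By Theorem 7.2 and the determinant computed in Section 6, this is at least $q/4$. Sum over the stages. □

## 8 Discussion and conclusions

The reduction of [FM91, CLW93] is complete for linear prediction, up to logarithmic factors, once the inner product space may grow with the instances. It also suffices for learnability in general. Using labels to choose a representation can improve the rate greatly, as Proposition 6.1 shows, but it never makes a new class learnable.

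One gap remains in (2.1). The largest possible ratio $\gamma_m(F)^2/D_m(F)$ lies between $c\log m$ and $C\log^3m$, and we have not determined it. The matching bound of Theorem 7.3 concerns the black-box statement only.

A second question is computational. Theorem 4.1 is efficient, but Theorem 4.2 uses best approximations over $F$, and **BALANCE** enumerates a cover. We do not know whether an optimization oracle for $F$ is enough to build a good embedding in polynomial time.
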